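\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\LARGE A One-Invariant Proof of the Concurrent-Composition Criterion for Strong $K$-Step Opacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Han, Zhang, and Li showed that a current-state opaque nondeterministic automaton is strongly $K$-step opaque ($K$-SSO), in their sense, exactly when its concurrent composition cannot reach a state $(\cdot,\emptyset)$ within $K$ observable steps.
We give a simpler proof of this criterion, and of their later version for arbitrary automata.
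The proof is a single induction: the second component of a reachable state is the set of end states of the runs whose existence $K$-SSO demands.
The $K$-independent time bound and the upper bound on $K$ follow.
As a supplement, we note that the stated equivalence with strong infinite-step opacity needs an extra assumption.
If no unobservable transition leads from a secret to a non-secret state, we prove it with the sharp value $K=2^n-1$, where $n$ is the number of non-secret states.
\end{abstract}

\section{Introduction}\label{sec1}

A system is opaque if an intruder, who knows its model and sees some of its events, can never be certain of its secret.
The notion comes from the analysis of cryptographic protocols~\cite{Mazare}, and its history in discrete-event systems is surveyed in~\cite{Lafortune}.
Current-state opacity (CSO)~\cite{Saboori07} protects the present state, and standard $K$-step opacity~\cite{Saboori11} protects each of the last $K$ observable steps separately.
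Neither prevents the intruder from learning that a secret state was visited at some unknown recent moment.
Falcone and Marchand~\cite{Falcone} therefore introduced strong $K$-step opacity.
Ma, Yin, and Li~\cite{Ma} added strong infinite-step opacity (Inf-SSO) and verified both properties with state recognizers.

Han, Zhang, and Li~\cite{HZL22} formulated a version of strong $K$-step opacity for nondeterministic automata, which is the one called $K$-SSO below.
Adapting a construction of~\cite{HanSCSO}, they characterized it by reachability in a concurrent composition that does not depend on $K$.
Their criterion is applied after a test for CSO.
In~\cite{HZL24} they built this test into the composition, and noted that their notion is weaker than that of~\cite{Falcone}.
The closest other work is by Balun and Masopust, who used an analogous product for standard $K$-step opacity~\cite{BM21} and reduced the notion of~\cite{Falcone} to the standard one for deterministic systems~\cite{BM22}.
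Related strong notions are treated in~\cite{Wintenberg,Zhang,LHL}.

The two proofs of the criterion known to us, in~\cite{HZL22} and~\cite{HZL24}, consist of two contrapositions.
Each translates the non-existence of a run through several auxiliary automata.
We avoid these translations by computing the end states of the required runs directly.
The composition and the criterion are those of~\cite{HZL22,HZL24}, and following a set of end states is the classical idea of the subset construction~\cite{RabinScott}.
Our contributions are the following.
\begin{itemize}
\item We describe all reachable states of the composition by one invariant, under which the criterion becomes the definition of $K$-SSO.
The proof covers every nondeterministic finite-state automaton and every $K\geq 0$, and it uses no earlier result.
\item We recover the time bound of~\cite{HZL22} and its upper bound on $K$.
Its corollary on Inf-SSO does not hold for all systems.
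For systems without unobservable transitions from secret to non-secret states, we prove that corollary with a sharp bound.
\end{itemize}

Section~\ref{sec2} fixes the notation.
Section~\ref{sec3} recalls the composition, proves the criterion, and then turns to bounds on $K$.
Section~\ref{sec4} concludes.

\section{Preliminaries}\label{sec2}

A \emph{system} is a nondeterministic finite-state automaton $G=(X,\Sigma,\delta,X_0)$ with state set $X$, nonempty event set $\Sigma$, transition function $\delta:X\times\Sigma\to 2^X$, and initial states $X_0\subseteq X$.
The events are split into observable ones, $\Sigma_o$, and unobservable ones, $\Sigma_{uo}$.
The projection $P:\Sigma^*\to\Sigma_o^*$ erases the latter, and $\epsilon$ is the empty word.
The states are split into secret ones, $X_S$, and non-secret ones, $X_{NS}$.
Throughout, $n=|X_{NS}|$.

A \emph{run} $x\xrightarrow{s}x'$ is a path of transitions, possibly of length zero, from $x$ to its \emph{end state} $x'$ with label $s\in\Sigma^*$.
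Its \emph{observation} is $P(s)$.
It is \emph{non-secret} if all its states, including $x$ and $x'$, lie in $X_{NS}$.
In any automaton over $\Sigma$, a state is \emph{reached under $t$} if it ends a run labeled $t$ from an initial state.
It is \emph{reachable within $K$ observable steps} if this holds for some $t$ with $|P(t)|\leq K$.

\section{Verification of strong $K$-step opacity}\label{sec3}

\subsection{Notion of strong $K$-step opacity}

We first name the two kinds of runs that occur in the definition.
Each comes with a marked cut into two parts.
A \emph{critical run} is a run
\[
x_0\xrightarrow{s}x_s\xrightarrow{t}x_t\quad\text{with } x_0\in X_0,\ x_s\in X_S .
\]
For $\alpha,\beta\in\Sigma_o^*$, an \emph{$(\alpha,\beta)$-witness} is a run
$x_0'\xrightarrow{s'}x_s'\xrightarrow{t'}x_t'$
such that $x_0'\in X_0$, $P(s')=\alpha$, $P(t')=\beta$, and the part $x_s'\xrightarrow{t'}x_t'$ is non-secret.

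\begin{definition}[$K$-SSO, \cite{HZL22}]\label{de:sso}
Let $K\geq 0$ be an integer.
A system $G$ is $K$-SSO if every critical run $x_0\xrightarrow{s}x_s\xrightarrow{t}x_t$ with $|P(t)|\leq K$ has a $(P(s),P(t))$-witness.
\end{definition}

\subsection{Structure of the concurrent composition}

For $q\subseteq X$, $y\subseteq X_{NS}$, and $\sigma\in\Sigma_o$, put
\begin{align}
\delta_{obs}(q,\sigma)=\{x':\ &\text{there is a run } x\xrightarrow{\sigma w}x'\nonumber\\
&\text{with } x\in q,\ w\in\Sigma_{uo}^*\},\label{eq:obs}\\
\tilde\delta_{obs}(y,\sigma)=\{x':\ &\text{there is a non-secret run } x\xrightarrow{\sigma w}x'\nonumber\\
&\text{with } x\in y,\ w\in\Sigma_{uo}^*\}.\label{eq:nsobs}
\end{align}
The \emph{observer} of $G$ starts from the set $X_{obs,0}$ of end states of runs from $X_0$ with observation $\epsilon$, and it moves by $\delta_{obs}$.
Let $X_{obs}$ be the family of nonempty sets that it reaches, and let
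\[
X^s_{obs}=\{q\in X_{obs}:q\subseteq X_S\}.
\]
The condition $X^s_{obs}=\emptyset$ is the usual test for CSO.
Finally, let $\hat X$ be the set of states of $G$ reachable from $X_S$.

\begin{definition}[Concurrent composition, \cite{HZL22,HZL24}]\label{de:cc}
The automaton $Cc^+$ has state set $\hat X\times 2^{X_{NS}}$ and initial states
\[
(x,\,q\cap X_{NS}),\qquad q\in X_{obs},\quad x\in q\cap X_S .
\]
From $(x,y)$ it has one transition for each transition $x\xrightarrow{\sigma}x'$ of $G$, namely
\begin{equation}\label{eq:cc}
(x,y)\xrightarrow{\sigma}
\begin{cases}
(x',\tilde\delta_{obs}(y,\sigma)) & \text{if }\sigma\in\Sigma_o,\\
(x',y) & \text{if }\sigma\in\Sigma_{uo}.
\end{cases}
\end{equation}
The automaton $Cc$ is the same, except that the sets $q\in X^s_{obs}$ contribute no initial states.
\end{definition}

\begin{remark}
Up to unreachable states, and writing $\sigma$ for the event $(\sigma,P(\sigma))$, $Cc$ is the automaton $Cc(\hat G,\tilde G_{obs})$ of \cite[Def.~3.2]{HZL22}, and $Cc^+$ is that of \cite[Def.~4]{HZL24}.
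There, $\hat G$ is $G$ restricted to $\hat X$, and $\tilde G_{obs}$ applies rule~\eqref{eq:obs} to a reachable part of $G$ after the secret states are deleted.
This is rule~\eqref{eq:nsobs}, with an undefined value read as $\emptyset$.
\end{remark}

\subsection{Proof of the verification criterion}

\begin{theorem}[\cite{HZL22,HZL24}]\label{th:main}
For every system $G$ and every integer $K\geq 0$, the following are equivalent.
\begin{itemize}
\item[(a)] $G$ is $K$-SSO.
\item[(b)] No state $(\cdot,\emptyset)$ of $Cc^+$ is reachable within $K$ observable steps.
\item[(c)] $X^s_{obs}=\emptyset$, and no state $(\cdot,\emptyset)$ of $Cc$ is reachable within $K$ observable steps.
\end{itemize}
\end{theorem}

The equivalence of (a) and (b) is \cite[Thm.~3.1]{HZL24}, and that of (a) and (c) is \cite[Thm.~3.1]{HZL22}.
In~\cite{HZL22} the clause $X^s_{obs}=\emptyset$ is checked at the start of Algorithm~1 but is missing from the printed theorem.
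It cannot be dropped.
A system whose only state is initial and secret is not $K$-SSO, although its $Cc$ has no initial state.

\begin{proof}
Let $E(\alpha)$ be the set of end states of runs from $X_0$ with observation $\alpha$.
Let $W(\alpha,\beta)$ be the set of end states of $(\alpha,\beta)$-witnesses.
Then $E(\epsilon)=X_{obs,0}$ and
\begin{equation}\label{eq:start}
W(\alpha,\epsilon)=E(\alpha)\cap X_{NS}.
\end{equation}
Indeed, an $(\alpha,\epsilon)$-witness has observation $\alpha$ and a non-secret end state, and any such run from $X_0$ is a witness with $t'=\epsilon$.
Splitting a run just before its last observable event $\sigma$, and conversely joining two such pieces, gives
\begin{align}
E(\alpha\sigma)&=\delta_{obs}(E(\alpha),\sigma),\label{eq:E}\\
W(\alpha,\beta\sigma)&=\tilde\delta_{obs}(W(\alpha,\beta),\sigma).\label{eq:W}
\end{align}

\emph{Invariant: for each $t\in\Sigma^*$, the states of $Cc^+$ reached under $t$ are exactly the pairs}
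\begin{equation}\label{eq:inv}
\bigl(x_t,\,W(P(s),P(t))\bigr),\quad x_0\xrightarrow{s}x_s\xrightarrow{t}x_t\ \text{critical}.
\end{equation}
For $t=\epsilon$ this is~\eqref{eq:start}, since by~\eqref{eq:E} the members of $X_{obs}$ are the nonempty sets $E(\alpha)$.
It passes from $t$ to $t\sigma$ because, by~\eqref{eq:cc} and~\eqref{eq:W}, the $\sigma$-successors of the pair~\eqref{eq:inv} are the pairs $\bigl(x',W(P(s),P(t\sigma))\bigr)$ with $x'\in\delta(x_t,\sigma)$.

Thus (b) says that $W(P(s),P(t))\neq\emptyset$ for every critical run with $|P(t)|\leq K$, which is (a).
Finally, if $X^s_{obs}=\emptyset$, then $Cc=Cc^+$, so (b) and (c) coincide.
Otherwise $Cc^+$ has an initial state $(\cdot,\emptyset)$, and both fail.
\end{proof}

\begin{remark}
The proofs in~\cite{HZL22,HZL24} are also elementary, but they take more steps.
They pass between a run of the composition and runs of its two factors, and between each factor and $G$, once in each direction.
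They also rely on the fact that $\tilde G_{obs}$, started at $y$, blocks on $\beta$ exactly when no non-secret run from $y$ has observation $\beta$.
This fact needs an induction of its own and a closure property of $y$, both left implicit there.
(It fails for general $y$, since~\eqref{eq:nsobs} allows no unobservable event before $\sigma$.)
The proof above needs neither this fact nor the translations: \eqref{eq:start} and~\eqref{eq:W} are the initial condition and the update rule of the composition.
\end{remark}

\begin{example}
Let $X_0=\{0\}$ and $X_S=\{1,5\}$, let all events be observable, and let the transitions be
$0\xrightarrow{a}1\xrightarrow{b}3\xrightarrow{b}3$ and
$0\xrightarrow{a}2\xrightarrow{b}4\xrightarrow{b}5$.
The initial states of $Cc=Cc^+$ are $(5,\{3\})$, which has no successor, and $(1,\{2\})$, from which
\[
(1,\{2\})\xrightarrow{b}(3,\{4\})\xrightarrow{b}(3,\emptyset).
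\]
The second components are $W(a,\epsilon)$, $W(a,b)$, and $W(a,bb)$.
The system is $1$-SSO and is not $2$-SSO.
\end{example}

\begin{remark}[Complexity]\label{re:time}
Let $k^*\in\{0,1,\dots,\infty\}$ be the least number of observable steps in which $Cc^+$ reaches a state $(\cdot,\emptyset)$.
By Theorem~\ref{th:main}, $G$ is $K$-SSO if and only if $K<k^*$.
To compute $k^*$, first merge all unobservable transitions into one directed graph.
Each value of~\eqref{eq:obs} or~\eqref{eq:nsobs} then costs one graph search, that is, $\mathcal O(|X|^2)$ time, and there are at most $2|\Sigma_o|2^{|X|}$ values.
The automaton $Cc^+$ has at most $|\Sigma||X|^2 2^n$ transitions.
A breadth-first search that exhausts the unobservable transitions of each level before entering the next finds $k^*$ in linear time.
With unit-cost indices and counters, the total is $\mathcal O(|\Sigma||X|^2 2^{|X|})$.
This is independent of $K$ and lies within the bound $\mathcal O((|\Sigma_o||\Sigma_{uo}|+|\Sigma|)|X|^2 2^{|X|})$ of~\cite{HZL22}.
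\end{remark}

\subsection{Upper bounds on $K$ in strong $K$-step opacity}

\begin{corollary}[\cite{HZL22}]
If $X_S\neq\emptyset$, then $G$ is $K$-SSO if and only if it is $\min\{K,|\hat X|2^n-1\}$-SSO.
\end{corollary}

\begin{proof}
If $k^*$ is finite, it is attained by a run of $Cc^+$ with no repeated state.
Hence $k^*\leq|\hat X|2^n-1$ or $k^*=\infty$.
\end{proof}

The rest of this subsection is a supplement to the main proof.
A system is \emph{Inf-SSO}~\cite{Ma,HanSCSO} if every run from $X_0$ has the same observation as some non-secret run from $X_0$.
Corollary~3.2 of~\cite{HZL22} states that Inf-SSO is equivalent to $(|\hat X|2^n-1)$-SSO.
Under Definition~\ref{de:sso} this can fail.

\begin{example}
Consider $0\xrightarrow{a}1\xrightarrow{u}2\xrightarrow{a}2$ with $X_0=\{0\}$, $X_S=\{1\}$, and $\Sigma_{uo}=\{u\}$.
Every critical run has a witness with $s'=au$, so the system is $K$-SSO for all $K$.
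It is not Inf-SSO, since every run from $0$ with observation $a$ visits state~$1$.
\end{example}

Balun and Masopust~\cite{BM22} use the same phenomenon to separate CSO from the strong $0$-step opacity of~\cite{Falcone}.
Following them, call $G$ \emph{normal} if no unobservable transition leads from $X_S$ to $X_{NS}$.
For normal systems the equivalence holds, even without the factor $|\hat X|$.
The proof counts backward state sets, an idea taken from the two-way observer of Yin and Lafortune~\cite{YinLafortune}, who obtained the bound $2^{|X|}-2$ for standard opacity.
Reversal was applied to a strong notion in~\cite{Wintenberg}.

\begin{proposition}\label{pr:normal}
A normal system with $n$ non-secret states is Inf-SSO if and only if it is $(2^n-1)$-SSO.
For every $n\geq 1$, some normal system with $n$ non-secret states and $n$ events is $(2^n-2)$-SSO but not Inf-SSO.
\end{proposition}

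\begin{proof}
A non-secret run from $X_0$ with observation $\alpha\beta$ can be cut to give an $(\alpha,\beta)$-witness.
So Inf-SSO implies $K$-SSO for every $K$.

Conversely, suppose that some run from $X_0$ has observation $\gamma$ but no non-secret one does.
Call $(\alpha,\beta)$ \emph{bad} if $E(\alpha\beta)\neq\emptyset$ and $W(\alpha,\beta)=\emptyset$.
By normality, a run with observation $\epsilon$ that ends in $X_{NS}$ is non-secret.
Hence $(\epsilon,\gamma)$ is bad.
Choose a bad pair $(\alpha,\beta)$ with $k=|\beta|$ least.
We show that $G$ is not $k$-SSO and that $k\leq 2^n-1$.
If $k=0$, then $\emptyset\neq E(\alpha)\subseteq X_S$ by~\eqref{eq:start}, and both claims hold.
So let $\beta=\sigma\beta'$ with $\sigma\in\Sigma_o$.

By minimality there is an $(\alpha\sigma,\beta')$-witness.
Let $x\xrightarrow{\sigma}x'$ be the last observable transition of its first part.
By normality the run is non-secret from $x'$ on.
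As $W(\alpha,\beta)=\emptyset$, the state $x$ must be secret.
Cut at $x$, the run is critical and has no witness, so $G$ is not $k$-SSO.

For $\mu\in\Sigma_o^*$, let $N(\mu)\subseteq X_{NS}$ be the set of states that start a non-secret run with observation $\mu$.
For $\lambda\in\Sigma_o^*$, we have $W(\lambda,\mu)\neq\emptyset$ if and only if $E(\lambda)$ meets $N(\mu)$.
Moreover, $N(\lambda\mu)$ depends only on $\lambda$ and $N(\mu)$.
Since $N(\beta')\neq\emptyset$, the $k$ suffixes $\mu$ of $\beta'$ all have $N(\mu)\neq\emptyset$.
If two of these sets were equal, replacing the longer suffix by the shorter would give a word $\beta''$, shorter than $\beta'$, with $N(\beta'')=N(\beta')$.
Then $W(\alpha\sigma,\beta'')\neq\emptyset$ and $W(\alpha,\sigma\beta'')=\emptyset$, so $(\alpha,\sigma\beta'')$ would be bad, contrary to minimality.
Therefore $k\leq 2^n-1$.

For sharpness we use a result of Ryzhikov \cite[Thm.~4]{Ryzhikov}: for each $n\geq1$ there is a nondeterministic automaton with $n$ states and $n$ letters whose shortest \emph{mortal} word, meaning a word that labels no run, has length $2^n-1$.
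Declare its states non-secret and its letters observable.
Add a secret state $z$ with transitions to all states, including $z$, under every letter, and make all states initial.
This system is normal.
Every pair $(\alpha,\beta)$ comes from a critical run that stays at $z$, and $W(\alpha,\beta)=\emptyset$ exactly when $\beta$ is mortal in the original automaton.
So the system is $K$-SSO exactly for $K\leq 2^n-2$.
\end{proof}

\section{Concluding remarks}\label{sec4}

Along each critical run, the concurrent composition of Han, Zhang, and Li stores the end states of that run's witnesses.
One induction establishes this, and their criterion is then a rereading of the definition of $K$-SSO.
For normal systems, the same witness sets show that Inf-SSO coincides with $(2^n-1)$-SSO.
Our examples attaining this value use $n$ events, and we have not determined the best bound for a fixed alphabet.

\end{document}
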